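\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}

\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Moment inequalities of every order with explicit remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{moment inequalities; Jensen's inequality; Gram determinant;
triangular law; relative divergence.}
\subjclass{60E15}

\begin{document}

\begin{abstract}
Simi\'c proved a four parameter inequality of the second order for
differences of moments of a positive random variable, and conjectured two
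inequalities of the third order. We prove both conjectures, together with a
$2^k$ parameter inequality of every order $k$. Each of these inequalities
is given an explicit remainder, and all cases of equality are determined.
We find remainders with the best constants for all minors of the underlying
kernel, and for the second order inequality when its two parameter
intervals are not strictly nested. Sharp estimates for the relative
divergence of type $s$ follow.
\end{abstract}

\maketitle

\section{Introduction}

Jensen's inequality determines the sign of $EX^s-(EX)^s$ for a positive
random variable $X$. In normalized form it says that the quantity
$$
\lambda_s=\lambda_s(X):=\begin{cases}
(EX^s-(EX)^s)/(s(s-1)), & s\ne0,1;\\
\log EX-E\log X, & s=0;\\
E(X\log X)-EX\log EX, & s=1,
\end{cases}
$$
is non-negative. In all that follows, $X>0$ is non-constant with finite
mean, and $I$ is an interval on which $\lambda_s$ is finite.

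The dependence of $\lambda_s$ on $s$ was studied by Simi\'c, who obtained
the next two results.

\begin{thmA}[\cite{s07}]
The function $\lambda_s$ is log-convex on $I$. In particular,
$$
\xi(s,t):=\lambda_s\lambda_t-\lambda_{\frac{s+t}2}^2\ge0,\qquad s,t\in I.
$$
\end{thmA}

\begin{thmB}[{\cite[Theorem 3]{s15}}]
If $s,t,u,v\in I$, then
$$
\phi(s,t;u,v):=\xi(s,t)\xi(u,v)-
\Big[\xi\big(\tfrac{s+u}2,\tfrac{t+v}2\big)
-\xi\big(\tfrac{s+v}2,\tfrac{t+u}2\big)\Big]^2\ge0 .
$$
\end{thmB}

These are the inequalities of the first and second order. Two inequalities
of the third order are conjectured in \cite{s15}. The first has eight
parameters and is proved there in two special cases. It is still posed as
an open problem in the journal version \cite{s18}, and we know of no later
solution.

The closest related results concern signs. Positive semi-definiteness of
matrices such as $(\lambda_{(s_i+s_j)/2})$ belongs to the method of
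exponential convexity of Pe\v cari\'c and his coauthors \cite{ajpr,jp}.
Positivity of the minors of a Laplace transform kernel is classical
\cite{k}. Wang and Zhu \cite{wz} showed that Stieltjes moment sequences are
infinitely log-convex, which is a discrete relative of the second
conjecture.

We shall see that the conjectured signs follow, at every order, by
iterating the Gram determinant argument behind such results. Our main
concern is the size of the defects. For a general Laplace transform they
may all vanish. However, the measure which represents $\lambda_s$ has a
density of controlled slope, and this forces explicit lower bounds.

\section{Results}

The remainders are expressed through the scale invariant quantity
$$
\delta_s:=\lambda_s/M_s>0,\qquad M_s:=\max\{EX^s,(EX)^s\}.
$$
Sharpness is tested on the variable $X_\eps$, $0<\eps<1$, which takes the
values $1\pm\eps$ with equal probabilities. Note that
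$\delta_s(X_\eps)\to0$ as $\eps\to0$.

Let $N=2^k$. For a vector $\bs$ of length $N$, denote by $\bar\bs$ the mean
of its entries and by $\bs',\bs''$ its first and second half. For
$\bs,\bt\in I^N$ define recursively
\begin{align*}
\Gamma_0(s,t)&:=\lambda_{\frac{s+t}2},\\
\Gamma_k(\bs,\bt)&:=\Gamma_{k-1}(\bs',\bt')\Gamma_{k-1}(\bs'',\bt'')
-\Gamma_{k-1}(\bs',\bt'')\Gamma_{k-1}(\bs'',\bt').
\end{align*}
The {\it defect of order $k$} is $\Phi_k(\bs):=\Gamma_k(\bs,\bs)$. Thus
$$
\Phi_k(\bs)=\Phi_{k-1}(\bs')\Phi_{k-1}(\bs'')-\Gamma_{k-1}(\bs',\bs'')^2 .
$$
Since
\begin{equation}\label{gamma1}
\Gamma_1((s,t),(u,v))=\xi\big(\tfrac{s+u}2,\tfrac{t+v}2\big)
-\xi\big(\tfrac{s+v}2,\tfrac{t+u}2\big),
\end{equation}
we have $\Phi_1=\xi$ and $\Phi_2=\phi$, and Conjecture 1 of \cite{s15} is
exactly the inequality $\Phi_3\ge0$.

The {\it blocks} of $\bs$ are $\bs$ itself, its halves, their halves, and
so on down to length two. There are $N-1$ of them. Put
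$$
\Pi(\bs):=\prod_{\bt\text{ a block of }\bs}
\big(\overline{\bt'}-\overline{\bt''}\big).
$$
Two vectors are {\it equivalent} if one is obtained from the other by
repeatedly interchanging the halves of a block. For vectors of length one
this means equality.

\begin{theorem}\label{t1}
Let $k\ge1$, $N=2^k$, $\bs\in I^N$ and $m=\bar\bs$.

{\rm (i)} We have
$$
\Phi_k(\bs)\ge\Pi(\bs)^2\,\lambda_m^N\Big(\frac{\delta_m}{120}\Big)^{N-1}.
$$

{\rm (ii)} $\Phi_k(\bs)=0$ if and only if some block of $\bs$ has
equivalent halves.

{\rm (iii)} For every $k$ there is $\bs\in\R^N$ with $\Pi(\bs)\ne0$ such
that, for $X=X_\eps$,
$$
\limsup_{\eps\to0}\frac{\Phi_k(\bs)}{\Pi(\bs)^2\lambda_m^N\delta_m^{N-1}}\le1 .
$$
\end{theorem}

By (iii), at no order can the exponent of $\delta_m$ in (i) be lowered, or
the number $120$ be replaced by a number less than $1$.

The case $k=2$ strengthens Theorem B. For all $s,t,u,v\in I$ and
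$m=(s+t+u+v)/4$,
\begin{equation}\label{second}
\phi(s,t;u,v)\ge
\frac{(s-t)^2(u-v)^2(s+t-u-v)^2}{4\cdot120^3}\,\lambda_m^4\delta_m^3,
\end{equation}
and $\phi$ vanishes only if $s=t$, $u=v$ or $\{s,t\}=\{u,v\}$.

The case $k=3$ settles both conjectures. As in \cite{s15}, write
$\sigma_a(x):=\xi(x,x+a)$ and
$\theta_a(x,y):=\sigma_a(x)\sigma_a(y)-\sigma_a^2(\frac{x+y}2)$.

\begin{corollary}\label{c1}
Conjectures 1 and 2 of \cite{s15} are true. More precisely, if
$\bs,\bt\in I^4$ and $m$ is the mean of their eight entries, then
$$
\phi(\bs)\phi(\bt)\ge\Gamma_2(\bs,\bt)^2
+120^{-7}\,\Pi(\bs,\bt)^2\lambda_m^8\delta_m^7 .
$$
If $x,y,z,v\in I\cap(I-a)$ and $m=(x+y+z+v+2a)/4$, then
\begin{multline*}
\theta_a(x,y)\theta_a(z,v)-
\Big[\theta_a\big(\tfrac{x+z}2,\tfrac{y+v}2\big)
-\theta_a\big(\tfrac{x+v}2,\tfrac{y+z}2\big)\Big]^2\\
\ge\frac{a^8(x-y)^2(z-v)^2(x+y-z-v)^2}{4\cdot120^7}\,\lambda_m^8\delta_m^7 .
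\end{multline*}
\end{corollary}

We turn to best constants. Let $T$ have the triangular density $(1-|y|)_+$,
so that $ET^j=2/((j+1)(j+2))$ for even $j$ and $ET^j=0$ for odd $j$. Put
$$
c_n:=2^{n(n-1)/2}\det\Big(\frac{ET^{i+j}}{i!\,j!}\Big)_{0\le i,j<n};
\qquad c_2=\frac13,\quad c_3=\frac7{540}.
$$
For $a\in\R^n$ write $\Delta(a):=\prod_{i<j}(a_j-a_i)$.

\begin{theorem}\label{t2}
Let $n\ge2$, and let $a,b\in\R^n$ satisfy $\Delta(a)\Delta(b)\ne0$ and
$a_i+b_j\in I$ for all $i,j$. Then, with $r=\bar a+\bar b$,
$$
V(a,b):=\frac{\det(\lambda_{a_i+b_j})}{\Delta(a)\Delta(b)}
\ge c_n\,\lambda_r^n\,\delta_r^{n(n-1)/2}.
$$
The constant $c_n$ is best possible for each fixed pair $a,b$.
\end{theorem}

For $a=b=(s/2,t/2)$ we get a sharp form of Theorem A:
\begin{equation}\label{first}
\xi(s,t)\ge\frac{(s-t)^2}{12}\,\lambda_m^2\delta_m,\qquad m=\frac{s+t}2 .
\end{equation}

The same method shows that $\phi(2,4;2,6)$, which is evaluated in
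\cite{s15} for two-point laws, is minimized among all laws of a given
variance by the symmetric two-point laws.

\begin{corollary}\label{c2}
If $n\ge2$ and $EX^{2n}<\infty$, then
$$
\det(\lambda_{2+i+j})_{0\le i,j<n}\ge
2^{-n}\det(ET^{i+j})_{0\le i,j<n}\,(\Var X)^{n(n+1)/2}.
$$
In particular, $\phi(2,4;2,6)\ge\frac7{17280}(\Var X)^7$ if $EX^6<\infty$.
Equality holds when $X$ takes two values with equal probabilities.
\end{corollary}

Finally we give a sharp form of Theorem B. The function $\phi$ is symmetric
within each pair and under the exchange of the pairs. Hence the next
statement covers all non-trivial cases in which neither of the intervals
$[s,t]$, $[u,v]$ lies in the interior of the other.

\begin{theorem}\label{t3}
Let $s<t$ and $u<v$ be points of $I$ with $s\le u$, $t\le v$ and
$(s,t)\ne(u,v)$. Then, with $m=(s+t+u+v)/4$,
$$
\phi(s,t;u,v)\ge\frac7{34560}\,(s-t)^2(u-v)^2(s+t-u-v)^2\,
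\lambda_m^4\min_{s\le r\le v}\delta_r^3 .
$$
The constant $7/34560$ is best possible for each such quadruple.
\end{theorem}

For strictly nested intervals we have \eqref{second} and the strict
inequality $\phi>0$, but we have not determined the best constant.

\section{Proofs}

All the lower bounds rest on the following lemma. Its first part compares
quantile functions, as in the theory of the dispersive order, but only
after the two tails have been multiplied together.

\begin{lemma}[Main Lemma]\label{main}
Let $g\ge0$ be locally Lipschitz on $\R$, let $\{g>0\}$ be an interval, and
let $\lambda:=\int g\in(0,\infty)$. Suppose that
$$
-\beta\le g'-\kappa g\le\alpha\quad\text{a.e.}
$$
for some $\kappa\in\R$ and $\alpha,\beta\ge0$, and put $M:=\alpha+\beta$.

{\rm (i)} If $Y_1,\dots,Y_n$ are independent with density $g/\lambda$, and
$T_1,\dots,T_n$ are independent copies of $T$, then
$$
E\Delta(Y_1,\dots,Y_n)^2\ge(2\lambda/M)^{n(n-1)/2}\,E\Delta(T_1,\dots,T_n)^2 .
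$$

{\rm (ii)} $\sup g^2\le\lambda M/2$.
\end{lemma}

\begin{proof}
We have $M>0$, since $e^{\kappa y}$ is not integrable. Below, limits at
infinity are taken along sequences on which the boundary terms tend to
zero. Such sequences exist because $g$ is integrable.

(i) Put $h=g'-\kappa g$ and fix $y,z\in\R$. In the following derivative the
terms with $\kappa$ cancel:
\begin{align*}
-\frac d{dx}\big[g(y-x)g(z+x)\big]&=h(y-x)g(z+x)-g(y-x)h(z+x)\\
&\le\alpha g(z+x)+\beta g(y-x).
\end{align*}
Integration over $x>0$ gives
\begin{equation}\label{tails}
g(y)g(z)\le\alpha\int_z^\infty g+\beta\int_{-\infty}^yg .
\end{equation}
Let $Q$ and $R$ be the quantile functions of $Y_1$ and $T$. They are
continuously differentiable on $(0,1)$, with
$$
Q'(w)=\frac\lambda{g(Q(w))},\qquad R'(w)^2=\frac1{2\min(w,1-w)} .
$$
For $w\le1/2$, take $y=Q(w)$ and $z=Q(1-w)$ in \eqref{tails}. The right
side is then $M\lambda w$, so
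$$
Q'(w)Q'(1-w)\ge(2\lambda/M)R'(w)^2 .
$$
By symmetry this holds for all $w\in(0,1)$. The Cauchy--Schwarz inequality
now yields, for $0<v<w<1$,
$$
\big(Q(w)-Q(v)\big)\big(Q(1-v)-Q(1-w)\big)
\ge(2\lambda/M)\big(R(w)-R(v)\big)^2 .
$$
Let $U_i$ be independent and uniform on $(0,1)$, and set $Y_i=Q(U_i)$,
$Y_i^*=Q(1-U_i)$, $T_i=R(U_i)$. Multiplying over all pairs of indices, we
obtain
$$
\tfrac12\big(\Delta(Y)^2+\Delta(Y^*)^2\big)\ge|\Delta(Y)\Delta(Y^*)|
\ge(2\lambda/M)^{n(n-1)/2}\Delta(T_1,\dots,T_n)^2 .
$$
Since $Y$ and $Y^*$ have the same law, (i) follows.

(ii) The reflection $y\mapsto-y$ changes the sign of $\kappa$ and
interchanges $\alpha$ and $\beta$, so we may assume that $\kappa\ge0$. The
function $e^{-\kappa y}(\kappa g-\beta)$ is then non-decreasing. It cannot
be positive anywhere, for otherwise $\kappa>0$ and $g$ would grow
exponentially. Thus $\beta-\kappa g$ and $\alpha+\kappa g$ are
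non-negative. Their sum is $M$, so their product is at most $M^2/4$.
Therefore
$$
g'g\,(\beta-\kappa g)\le M^2g/4,\qquad -g'g\,(\alpha+\kappa g)\le M^2g/4 .
$$
Integrate the first inequality over $(-\infty,y)$ and the second over
$(y,\infty)$, and add. The result is $Mg(y)^2/2\le M^2\lambda/4$.
\end{proof}

Since $\lambda_s(cX)=c^s\lambda_s(X)$, all our inequalities are invariant
under scaling. From now on we assume that $EX=1$. Define
$$
G(x):=E(x-X)_+-(x-1)_+,\qquad g_s(y):=e^{(s-1)y}G(e^y).
$$
Then $G(x)=E(x-X)_+$ for $x\le1$ and $G(x)=E(X-x)_+$ for $x\ge1$. So $G$ is
non-negative and Lipschitz, and it is positive exactly between the
essential bounds of $X$. Taylor's formula at $1$, for a function with
second derivative $x^{s-2}$, and Tonelli's theorem give the classical Peano
kernel representation
\begin{equation}\label{rep}
\lambda_s=\int_0^\infty x^{s-2}G(x)\,dx=\int_\R g_s(y)\,dy
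=\int_\R e^{sy}g_0(y)\,dy .
\end{equation}
In particular, $\lambda_s$ and $\delta_s$ are continuous on $I$, and
$\lambda_s$ is smooth in its interior. We write $E_s$ for the expectation
under which the coordinates of $Y$ (and of $Z$) are independent with
density $g_s/\lambda_s$.

For $X_\eps$ we have $G(x)=\frac12(\eps-|x-1|)_+$. Hence, as $\eps\to0$,
\begin{equation}\label{limit}
\lambda_s\sim\delta_s\sim\eps^2/2,\qquad
\eps\,g_s(\eps y)/\lambda_s\to(1-|y|)_+,
\end{equation}
uniformly in $y$ and for bounded $s$. Moreover, $|Y_i|\le\eps+O(\eps^2)$.

\begin{lemma}\label{slope}
For each $s\in I$, the function $g_s$ satisfies the assumptions of
Lemma \ref{main} with $\kappa=2s-1$, $\lambda=\lambda_s$ and $M=M_s$.
Furthermore,
\begin{equation}\label{tv}
\int|g_s'|\le\sqrt{2\lambda_sM_s}.
\end{equation}
\end{lemma}

\begin{proof}
We have $g_s'=(s-1)g_s+e^{sy}G'(e^y)$ and
$G'(x)=P(X\le x)-1_{\{x\ge1\}}$ almost everywhere. Thus
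$$
h:=g_s'-(2s-1)g_s=e^{sy}G'(e^y)-sg_s,
$$
and, in the sense of distributions,
$$
h'=\nu-\nu_*-s(s-1)g_s .
$$
Here $\nu(dy)=e^{sy}P(\log X\in dy)$ has mass $EX^s=1+s(s-1)\lambda_s$, and
$\nu_*$ is the unit mass at $0$. Group the last term with $\nu_*$ if
$s(s-1)\ge0$, and with $\nu$ otherwise. In both cases $h'$ is a difference
of two positive measures, each of mass $M_s$. So, after a change on a null
set, $h$ has bounded variation and $\sup h-\inf h\le M_s$.

For a smooth function $\eta$ of compact support,
$$
\int h(y)\eta(y-c)\,dy=-\int g_s(y)(\eta'+\kappa\eta)(y-c)\,dy\to0
\qquad(c\to\infty).
$$
Hence the limit of $h$ at $+\infty$ is $0$, and $\inf h\le0\le\sup h$. The
first assertion follows with $\alpha=\sup h$ and $\beta=M_s-\alpha$.

To prove \eqref{tv}, consider first the law $P_{a,b}$ with mean $1$ on two
points $0<a<1<b$. For this law,
$$
G(x)=\frac{\min\{(b-1)(x-a),\,(1-a)(b-x)\}}{b-a},\qquad a\le x\le b .
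$$
The functions $\log(e^y-a)$ and $\log(b-e^y)$ are concave, so $g_s$ is
log-concave. Therefore $\int|g_s'|=2\sup g_s$, and \eqref{tv} follows from
Lemma \ref{main}(ii).

In general we use the decomposition familiar from Skorokhod's embedding.
Apart from a possible atom at $1$, the law $P_X$ of $X$ equals
$\int P_{a,b}\,d\pi$, where
$$
\pi(da,db)=\frac{(b-a)P_X(da)P_X(db)}{E(X-1)_+},\qquad a<1<b .
$$
On laws with mean $1$, the quantities $g_s$, $\lambda_s$ and $M_s$ depend
affinely on the law, because $M_s=1$ for $0\le s\le1$ and $M_s=EX^s$
otherwise. Also, $g_s=0$ for the unit mass at $1$. By the triangle and
Cauchy--Schwarz inequalities,
\[
\int|g_s'|\le\int\sqrt{2\lambda_s(P_{a,b})M_s(P_{a,b})}\,d\pi
\le\sqrt{2\lambda_sM_s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $\bs\in\R^N$ define a function $F_\bs$ on $\R^N$ by $F_s(y)=e^{sy/2}$
if $N=1$, and
$$
F_\bs(y,z):=F_{\bs'}(y)F_{\bs''}(z)-F_{\bs''}(y)F_{\bs'}(z),
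\qquad y,z\in\R^{N/2}.
$$
With $\one=(1,\dots,1)$, induction gives
\begin{equation}\label{shift}
F_{\bs+x\one}(y)=e^{\frac x2\sum y_i}F_\bs(y),\qquad
F_\bs(y+x\one)=e^{\frac x2\sum s_i}F_\bs(y).
\end{equation}
For $\bs,\bt\in I^N$ we have
$$
\Gamma_k(\bs,\bt)=2^{1-N}\int_{\R^N}F_\bs(y)F_\bt(y)\prod g_0(y_i)\,dy .
$$
Indeed, for $k=0$ this is \eqref{rep}. In the induction step, the four
terms of $F_\bs F_\bt$ produce each of the two products in the definition
of $\Gamma_k$ twice. Using \eqref{shift}, we obtain
\begin{equation}\label{gram}
\Phi_k(\bs)=2^{1-N}\lambda_m^N\,E_mF_{\bs-m\one}(Y)^2\ge0 .
\end{equation}

(i) By \eqref{gram} we may assume that $\Pi(\bs)\ne0$. Then $m$ is an
interior point of $I$, so $E_m|Y_1|<\infty$. Put $f=g_m/\lambda_m$ and
$\gamma=\sqrt{2\delta_m}/(4e)$. We claim that every real vector $\bt$ of
length $L=2^j$ with $\Pi(\bt)\ne0$ satisfies
\begin{equation}\label{claim}
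E_m\log|F_\bt(Y)|\ge\tfrac12\Big(\sum t_i\Big)E_mY_1
+\log|\Pi(\bt)|+(L-1)\log\gamma .
\end{equation}
The expectation is well defined, since $\log|F_\bt(y)|\le C(1+|y|)$. For
$L=1$ the product $\Pi$ is empty and \eqref{claim} is an equality.

Let $L=2n$, and suppose that \eqref{claim} holds for $\bt'$ and $\bt''$. In
particular, $F_{\bt'}$ and $F_{\bt''}$ are non-zero real analytic
functions. Put $d=\overline{\bt'}-\overline{\bt''}\ne0$ and define, almost
everywhere on $\R^n$,
$$
W(y):=\frac2{nd}\log\Big|\frac{F_{\bt'}(y)}{F_{\bt''}(y)}\Big| .
$$
For non-zero real $A,B$ we have $|A-B|\ge\sqrt{|AB|}\,\big|\log|A/B|\big|$.
Applied to the two terms of $F_\bt$, this gives
\begin{multline}\label{step}
E_m\log|F_\bt(Y,Z)|\ge E_m\log|F_{\bt'}(Y)|+E_m\log|F_{\bt''}(Y)|\\
+\log\frac{n|d|}2+E_m\log|W(Y)-W(Z)| .
\end{multline}

We show that $W(Y)$ has a bounded density. By \eqref{shift},
$W(y+x\one)=W(y)+x$. Write $y=v+x\one$ with $v_1=0$, and put
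$\psi(v,x)=\prod f(v_i+x)$. For a Borel set $S\subset\R$,
$$
P(W(Y)\in S)\le|S|\int\sup_x\psi(v,x)\,dv
\le\frac{|S|}2\iint|\partial_x\psi|\,dx\,dv\le\frac{n|S|}2\int|f'| .
$$
By \eqref{tv}, $\int|f'|\le\sqrt{2/\delta_m}$. So the density of $W(Y)$ is
at most $\rho:=n/\sqrt{2\delta_m}$. For every $c\in\R$ it follows that
$P(|W(Y)-c|\le x)\le2\rho x$, whence
$$
E_m\log|W(Y)-c|\ge\int_0^1\log\frac w{2\rho}\,dw=-\log(2e\rho).
$$
Conditioning on $Z$, we see that the last two terms of \eqref{step} have
sum at least $\log(n|d|/(4e\rho))=\log(|d|\gamma)$. This proves
\eqref{claim}.

Now take $\bt=\bs-m\one$, so that $\sum t_i=0$ and $\Pi(\bt)=\Pi(\bs)$. By
\eqref{gram}, Jensen's inequality and \eqref{claim},
$$
\Phi_k(\bs)\ge2^{1-N}\lambda_m^N\,\Pi(\bs)^2\gamma^{2(N-1)}
=\Pi(\bs)^2\lambda_m^N\Big(\frac{\delta_m}{16e^2}\Big)^{N-1}.
$$
It remains to note that $16e^2<120$.

(ii) By \eqref{gram} and analyticity, $\Phi_k(\bs)=0$ if and only if
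$F_\bs\equiv0$. Interchanging the halves of a block only changes the sign
of $F_\bs$. So if a block $\bt$ has equivalent halves, then
$F_\bt\equiv0$, and hence $F_\bs\equiv0$.

Suppose that there is no such block. Expanding the definition, we write
$F_\bs(y)$ as a sum of terms $\pm\exp(\frac12\sum t_iy_i)$ with $\bt$
equivalent to $\bs$. These vectors $\bt$ are distinct. Within each of the
two products defining $F_\bs$ this holds by induction. Moreover, $\bt'$ is
equivalent to $\bs'$ in the first product and to $\bs''$ in the second, so
no vector occurs in both. Distinct exponentials are linearly independent,
and therefore $F_\bs\not\equiv0$.

(iii) Construct $\bs$ recursively by the rule $\bs''=\bs'+\one$. Then
$\Pi(\bs)^2=1$ and, by \eqref{shift},
$$
F_\bs(y,z)=F_{\bs'}(y)F_{\bs'}(z)
\big(e^{\frac12\sum z_i}-e^{\frac12\sum y_i}\big).
$$
For the index set $A$ of a block, let $\ell_A(y)$ be the sum of the $y_i$
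over its first half minus the sum over its second half. By induction,
uniformly for bounded $y\in\R^N$,
$$
F_{\bs-m\one}(\eps y)^2=(\eps^2/4)^{N-1}\Big(\prod_A\ell_A(y)^2+o(1)\Big).
$$
The $N-1$ linear forms $\ell_A/\sqrt{|A|}$ are orthonormal, and
$\prod_A|A|=2^{2N-k-2}$. If all $|y_i|\le1$, Bessel's inequality and the
arithmetic-geometric mean inequality give
$$
\prod_A\ell_A(y)^2\le\Big(\frac N{N-1}\Big)^{N-1}2^{2N-k-2}\le4^{N-1}.
$$
Thus, for $X_\eps$, formula \eqref{gram} yields
$\Phi_k(\bs)\le(1+o(1))\lambda_m^N(\eps^2/2)^{N-1}$. The assertion follows
from \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The first inequality is Theorem \ref{t1}(i) for $k=3$. For the second, take
$\bs=(x,x+a,y,y+a)$ and $\bt=(z,z+a,v,v+a)$. By \eqref{gamma1},
$\Gamma_1((x,x+a),(z,z+a))=\sigma_a(\frac{x+z}2)$. Hence
$\phi(\bs)=\theta_a(x,y)$, $\phi(\bt)=\theta_a(z,v)$ and
\begin{align*}
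\Gamma_2(\bs,\bt)&=\sigma_a\big(\tfrac{x+z}2\big)\sigma_a\big(\tfrac{y+v}2\big)
-\sigma_a\big(\tfrac{x+v}2\big)\sigma_a\big(\tfrac{y+z}2\big)\\
&=\theta_a\big(\tfrac{x+z}2,\tfrac{y+v}2\big)
-\theta_a\big(\tfrac{x+v}2,\tfrac{y+z}2\big).
\end{align*}
Finally, $\Pi(\bs,\bt)=a^4(x-y)(z-v)(x+y-z-v)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We use two classical formulas. The first is Andr\'eief's identity (the
basic composition formula of \cite{k}),
$$
\det\Big(\int f_ih_j\,d\mu\Big)
=\frac1{n!}\int\det(f_i(y_l))\det(h_j(y_l))\,d\mu^{\otimes n}(y).
$$
The second is the Harish-Chandra--Itzykson--Zuber formula \cite{hc,iz},
$$
\det(e^{a_iy_j})=\frac{\Delta(a)\Delta(y)}{\omega_n}J(a,y),\qquad
J(a,y):=\int_{U(n)}\exp\Big(\sum_{i,j}a_iy_j|u_{ij}|^2\Big)dU,
$$
where $\omega_n=\prod_{j<n}j!$ and $dU$ is the Haar probability measure on
the unitary group. Its use for bounding such determinants is known; see
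\cite{kt}. Together with \eqref{rep}, these formulas give
\begin{equation}\label{V}
V(a,b)=\frac1{n!\,\omega_n^2}\int\Delta(y)^2J(a,y)J(b,y)\prod g_0(y_i)\,dy .
\end{equation}
The matrix $(|u_{ij}|^2)$ is doubly stochastic, so
$J(a,y)=e^{\bar a\sum y_j}J(a-\bar a\one,y)$. Therefore
$$
V(a,b)=\frac{\lambda_r^n}{n!\,\omega_n^2}\,
E_r\big[\Delta(Y)^2J(a-\bar a\one,Y)J(b-\bar b\one,Y)\big].
$$
Since $\int|u_{ij}|^2dU=1/n$, Jensen's inequality shows that both factors
$J$ here are at least $1$. By Lemmas \ref{main}(i) and \ref{slope}, and by
Andr\'eief's identity,
$$
E_r\Delta(Y)^2\ge(2\delta_r)^{n(n-1)/2}\,n!\,\det(ET^{i+j})_{0\le i,j<n}.
$$
This proves the inequality.

For $X_\eps$ the two factors $J$ tend to $1$, and \eqref{limit} gives
\begin{equation}\label{asym}
V(a,b)=(1+o(1))\,c_n(\eps^2/2)^{n(n+1)/2},
\end{equation}
uniformly for bounded $a,b$. So $c_n$ cannot be increased.
\end{proof}

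We shall also need Sylvester's identity: for a $3\times3$ matrix $(x_{ij})$
and $D_{ij}=x_{11}x_{ij}-x_{i1}x_{1j}$,
\begin{equation}\label{syl}
D_{22}D_{33}-D_{23}D_{32}=x_{11}\det(x_{ij}).
\end{equation}

\begin{proof}[Proof of Corollary \ref{c2}]
We have $\lambda_{2+j}=\int x^jG(x)\,dx$ and $-P(X>1)\le G'\le P(X\le1)$.
So Lemma \ref{main}(i) applies to $G$ itself, with $\kappa=0$, $M=1$ and
$\lambda=\lambda_2=\frac12\Var X$. Andr\'eief's identity turns its
conclusion into the stated inequality. For a symmetric two-point law,
$G/\lambda_2$ is the density of $1+T\sqrt{\Var X}$, and equality holds.
Finally, \eqref{syl} gives
$\phi(2,4;2,6)=\lambda_2\det(\lambda_{2+i+j})_{0\le i,j<3}$, and
$\det(ET^{i+j})_{0\le i,j<3}=7/1080$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By contracting the four points towards $m$ and using continuity, we may
assume that they are interior to $I$. Put $\delta_*=\min_{[s,v]}\delta_r$.

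We first prove an infinitesimal form of the inequality. Let
$a,b\in[s/2,v/2]^2$ with $a_1\ne a_2$ and $b_1\ne b_2$, and put
$D(a,b)=\det(\lambda_{a_i+b_j})$. Apply \eqref{syl} and Theorem \ref{t2} to
the triples $(a_1,a_2,a_2+\eta)$ and $(b_1,b_2,b_2+\eta)$. Dividing by
$\eta^2$ and letting $\eta\to0$, we get
$$
D\,\partial_{a_2}\partial_{b_2}D-\partial_{a_2}D\,\partial_{b_2}D
\ge c_3\,\Delta(a)^2\Delta(b)^2\,\lambda_{a_1+b_1}\lambda_r^3\,\delta_r^3,
$$
where $r=(a_1+2a_2+b_1+2b_2)/3\in[s,v]$. Since
$a_1+b_1+3r=4(\bar a+\bar b)$, log-convexity gives
$\lambda_{a_1+b_1}\lambda_r^3\ge\lambda_{\bar a+\bar b}^4$. Hence
\begin{equation}\label{mixed}
\partial_{a_i}\partial_{b_j}\log V(a,b)
\ge c_3\,\delta_*^3\,\lambda_{\bar a+\bar b}^4\,V(a,b)^{-2}
\end{equation}
for $i=j=2$. As $V$ is symmetric in $a_1,a_2$ and in $b_1,b_2$, inequality
\eqref{mixed} holds for all $i,j\in\{1,2\}$.

Now we join the two pairs by a segment. For $0\le x,y\le1$ put
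$$
a(x):=\tfrac12\big((1-x)s+xu,\ (1-x)t+xv\big),\qquad L(x,y):=V(a(x),a(y)).
$$
Then $a_1(x)<a_2(x)$. By hypothesis, both components of $a'(x)$ are
non-negative, and their sum is $d:=(u+v-s-t)/2$. By the chain rule and
\eqref{mixed},
$$
\partial_x\partial_y\log L\ge
c_3\,d^2\delta_*^3\,\lambda_{\bar a(x)+\bar a(y)}^4\,L^{-2}.
$$
Write $A=L(0,0)L(1,1)$ and $B=L(0,1)L(1,0)$. Integrating over the unit
square and applying Jensen's inequality, we obtain
$$
\log\frac AB\ge c_3\,d^2\delta_*^3
\exp\Big(4\iint\log\lambda_{\bar a(x)+\bar a(y)}\,dx\,dy
-2\iint\log L\,dx\,dy\Big).
$$
The mean value of $\bar a(x)+\bar a(y)$ is $m$, so the first integral is at
least $\log\lambda_m$. By \eqref{V}, $V$ is a positive mixture of
exponentials of linear functions of $(a,b)$. Thus $\log L$ is convex, and
the second integral is at most the mean of the four corner values, which is
$\frac14\log(AB)$. Consequently,
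$$
A-B\ge\sqrt{AB}\,\log\frac AB\ge c_3\,d^2\lambda_m^4\delta_*^3 .
$$
On the other hand, \eqref{gamma1} shows that
$$
\phi(s,t;u,v)=\tfrac1{16}(s-t)^2(u-v)^2(A-B).
$$
Since $c_3/64=7/34560$, the inequality is proved.

For $X_\eps$, repeat the computation with \eqref{asym} and \eqref{limit} in
place of the inequalities. Uniformly on the square,
$$
L\sim c_2(\eps^2/2)^3,\qquad
\partial_x\partial_y\log L\sim c_3\,d^2(\eps^2/2)^7L^{-2}.
$$
Hence $\log(A/B)\to0$ and
$A-B\sim\sqrt{AB}\log(A/B)\sim c_3d^2(\eps^2/2)^7$. So the ratio of the two
sides in Theorem \ref{t3} tends to $1$.
\end{proof}

\section{Applications in Information Theory}

Let $p\ne q$ be discrete probability distributions with positive masses
$p_i,q_i$. Their relative divergence of type $s$ is
$$
K_s(p\|q):=\frac{\sum p_i^sq_i^{1-s}-1}{s(s-1)},\qquad s\ne0,1 .
$$
For $s=1$ it is the Kullback--Leibler divergence
$K(p\|q)=\sum p_i\log(p_i/q_i)$, and for $s=0$ it is $K(q\|p)$. Also
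$K_{1/2}=2H^2$, where $H^2=\sum(\sqrt{p_i}-\sqrt{q_i})^2$.

It follows from Theorem A that $K_s$ is log-convex in $s$; see
\cite[Theorem 6]{s15} and also \cite{sv}. Simi\'c deduced that
$K_s(p\|q)K_s(q\|p)\ge4H^4$ \cite[Theorem 7]{s15}. Both statements admit
sharp remainders.

\begin{theorem}\label{t4}
For $0<s<1$,
$$
\frac{d^2}{ds^2}\log K_s(p\|q)\ge\frac13K_s(p\|q),
$$
and for every real $s\ne1/2$,
$$
K_s(p\|q)K_s(q\|p)\ge4H^4+\frac23(2s-1)^2H^6 .
$$
The constants $1/3$ and $2/3$ are best possible for each such $s$.
\end{theorem}

\begin{proof}
Let $X$ take the value $p_i/q_i$ with probability $q_i$. Then $EX=1$,
$\lambda_s=K_s(p\|q)$ and $\lambda_{1-s}=K_s(q\|p)$. For $0<s<1$ we have
$\delta_s=\lambda_s<\infty$. By \eqref{rep} and Lemmas \ref{main}(i) and
\ref{slope},
$$
(\log\lambda_s)''=\tfrac12E_s(Y_1-Y_2)^2\ge2\delta_sET^2=\lambda_s/3 .
$$
The second inequality is trivial if its left side is infinite. Otherwise it
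is \eqref{first} with $t=1-s$. The pair $q=(\frac12,\frac12)$,
$p=(\frac{1+\eps}2,\frac{1-\eps}2)$ gives $X=X_\eps$, so sharpness follows
from \eqref{limit} and \eqref{asym}.
\end{proof}

In particular, the two Kullback--Leibler divergences satisfy
$$
K(p\|q)\,K(q\|p)\ge4H^4+\frac23H^6 .
$$

\end{document}
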